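# Lower Bounds for the Discontinuities of Lifts and Near Minimality of Optimal Lifts on Kendall's Shape Spaces

Claude

*Autonomous unpublished manuscript*

**Contents.** 1 Introduction · 2 Setup · 3 The Lower Bound for Arbitrary Lifts · 4 Jump Sets of Optimal Lifts · 5 Near Minimality of Optimal Lifts · 6 Application to Random Shapes

**Abstract.** For an arbitrary lift of Kendall's shape space $\Sigma_m^k$, $k>m\ge2$, to the pre-shape sphere, we measure the set where the registering rotation jumps by at least a right angle. The unit is the volume of a great subsphere of codimension two. Without any regularity assumption, this set has size at least $3m(m-1)/(4m-2)$, and at least $12/(16-3\pi)=1.825\ldots$ for $m=3$. For optimal lifts through a reference point with trivial isotropy group we compute the size exactly. It is at most $m-1$. It is smallest for isotropic references, where it equals $3-2/\sqrt3=1.845\ldots$ for $m=3$. Hence all these optimal lifts are within a factor $4/3$ of the infimum over all lifts, and the isotropic ones are within $4.2\%$, in every dimension and for every number of landmarks.

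## 1 Introduction

To apply multivariate statistics to shapes, one usually selects a pre-shape for every shape, that is, a *lift* of the shape space. Procrustes registration selects a pre-shape closest to a reference (Dryden and Mardia 2016). Van et al. (2025) call such selections *optimal lifts*. They prove that optimal lifts through a regular reference are unique and continuous almost everywhere, and they build a strong law and two-sample tests on them. Near the exceptional set, however, a tiny landmark error can turn the registered configuration by $180$ degrees. We ask how much smaller this set can be made by changing the reference, or by giving up optimal position altogether.

The exceptional set cannot be removed: Dym et al. (2024) show that point clouds admit no continuous canonicalization under rotations. Ellis (2013) derives lower bounds on the dimension and measure of the singular sets of general data analytic maps from topological obstructions. For planar shapes, the shape space is a complex projective space, and the sharp bound is essentially the classical Crofton formula there. For $m\ge3$ we know of no earlier bound that determines the constant, or its growth with $m$.

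We first give an explicit lower bound that holds for every lift (Theorem 3.1). Next we find the exact size of the exceptional set of an optimal lift and identify the best and the worst regular references (Theorem 4.1). The lower bound and the best optimal lift differ by less than $1.2\%$ for $m=3$ and by less than $4.2\%$ for all $m$ (Theorem 5.1). We do not close this remaining gap. Section 6 restates the results for random shapes and Fréchet means.

Bounding volumes by counting intersections with test surfaces is a classical method, see e.g. Lê (1993). What is needed here is a suitable family of Gaussian hemispheres, together with the maximum of their mean Jacobian over all normal planes. The volume computation uses Gaussian tubes, as Breiding et al. (2018) do for symmetric matrices with a repeated eigenvalue, and the eigenvalue shift of Edelman (1988).

We note that Cui et al. (2026), using a criterion of Liu, show that the rank deficient $m\times(m-1)$ matrices form an area-minimizing cone modulo 2. Up to a Euclidean factor, this cone is the exceptional set for a reference of rank $m-1$. Their competitors have a fixed trace on the unit sphere, whereas we vary that trace. Among optimal lifts through regular references, their cone turns out to be the *largest*.

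## 2 Setup

We use the following notation and standard facts.

1. Let $k>m\ge2$, $n=k-1$ and $N=mn$. Let $V=\mathbb R^{m\times n}$ carry the Frobenius inner product. Its unit sphere $M$ is the pre-shape sphere, and $\pi:M\to Q=\Sigma_m^k=M/SO(m)$ is the projection. The points with trivial isotropy group, called *regular*, form $M^*=\{x\in M:\operatorname{rank}x\ge m-1\}$. The matrices of rank at most $m-2$ have codimension at least $4$ in $V$.

2. A *lift* is any map $\ell:Q\to M$ with $\pi\circ\ell=\mathrm{id}$. It is an *optimal lift through* $p\in M$, written $\ell_p$, if every $\ell(q)$ is a point of $\pi^{-1}(q)$ closest to $p$. We call $p$ *isotropic* if $pp^T=I/m$, as for a regular simplex, and *flat* if it has rank $m-1$.

3. A lift determines $r:M^*\to SO(m)$ by $x=r(x)\,\ell(\pi(x))$, and $r(gx)=g\,r(x)$. Its *jump set* is
$$D(\ell)=\Big\{x\in M^*:\ \limsup_{x',x''\to x}\|r(x')-r(x'')\|_{\rm op}\ge\sqrt2\Big\}.$$
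Here $\sqrt2$ corresponds to a right angle, and $x',x''$ may equal $x$. The jump set is invariant and closed in $M^*$, and $\ell\circ\pi$ is discontinuous at each of its points. With Hausdorff measure $\mathcal H$, its *size* is
$$s(\ell)=\mathcal H^{N-3}(D(\ell))\big/\mathcal H^{N-3}(\mathbb S^{N-3}).$$

4. On $V$ let $d\gamma=(2\pi)^{-(N-2)/2}e^{-\|x\|^2/2}\,d\mathcal H^{N-2}$. By polar coordinates, the size of a countably $(N-3)$-rectifiable subset of $M$ is the $\gamma$-measure of the cone over it. Let $C$ be a closed semialgebraic cone of dimension at most $N-2$. Since Minkowski content and Hausdorff measure agree (Federer 1969, 3.2.39), for bounded continuous $f$ and standard Gaussian $Z$,
$$\int_C f\,d\gamma=\lim_{\varepsilon\to0}2\varepsilon^{-2}\,\mathbb E\big[f(Z);\ \operatorname{dist}(Z,C)\le\varepsilon\big].\tag{2.1}$$

5. A Borel set of finite $\mathcal H^d$-measure splits into a part covered by countably many $d$-dimensional $C^1$ submanifolds and a purely $d$-unrectifiable part. By the Besicovitch–Federer theorem, such a set is purely $d$-unrectifiable if and only if almost every affine subspace of codimension $d$ misses it (Mattila 1995, Theorem 18.1).

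6. The ordered eigenvalues of a standard $d\times d$ Wishart matrix with $f$ degrees of freedom have density (Muirhead 1982, Section 3.2)
$$c_{d,f}\prod_i x_i^{(f-d-1)/2}e^{-x_i/2}\prod_{i<j}(x_i-x_j),\qquad c_{d,f}=\frac{\pi^{d/2}\,2^{-df/2}}{\prod_{i=1}^d\Gamma(\frac i2)\Gamma(\frac{f-d+i}2)}.\tag{2.2}$$

7. The matrix $R$ is Haar distributed on $O(m)$, with first columns $b_1,b_2$ and upper left $2\times2$ block $B$. For a row vector $y\in\mathbb C^n$ put
$$\iota(y)=b_1\operatorname{Re}y+b_2\operatorname{Im}y\in V,\qquad \Theta=b_2b_1^T-b_1b_2^T,$$
so that $\Theta\iota(y)=\iota(iy)$. A standard Gaussian vector in $\mathbb C^n$ means one in $\mathbb R^{2n}$.

8. For a symmetric matrix $\Omega$ and a subspace $F$, we write $\Omega_F$ for the compression of $\Omega$ to $F$.

## 3 The Lower Bound for Arbitrary Lifts

Our main result requires neither optimality nor measurability of the lift.

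**Theorem 3.1 (Lower Bound).** *Every lift $\ell$ of $\Sigma_m^k$ satisfies*
$$s(\ell)\ \ge\ \kappa_m:=\left(\frac1m+\mathbb E\,\frac{(\det B)^2}{\|B\|^2}\right)^{-1}.$$
*Here $\kappa_2=1$, $\kappa_3=12/(16-3\pi)$, and $\kappa_m\ge 3m(m-1)/(4m-2)$ for all $m\ge 2$.*

The proof follows four lemmas. Fix $\ell$, and let $C\subset V$ be the union of the cone over $D(\ell)$ and the matrices of rank at most $m-2$. This set is closed and invariant. Extend $r$ by $r(cx)=r(x)$ for $c>0$.

**Lemma 3.2.** *For $x\notin C$, the loop $\phi\mapsto e^{\phi\Theta}x$, $0\le\phi\le2\pi$, is not contractible in $V\setminus C$.*

*Proof.* Suppose that a continuous map $f$ from the closed disc to $V\setminus C$ extends the loop. By compactness, the disc can be triangulated so finely that any two values of $r\circ f$ on a triangle differ by less than $\sqrt2$. Two such values $g,h$ satisfy $\langle gu,hu\rangle>0$ for all $u\ne0$. Therefore every convex combination of values on one triangle is invertible.

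Linear interpolation from the vertices thus gives a continuous map from the disc to $GL(m)$. For the same reason, its boundary loop is homotopic in $GL(m)$, along straight lines, to $\phi\mapsto e^{\phi\Theta}r(x)$. But this loop generates $\pi_1(SO(m))\neq0$, and $GL(m)$ retracts onto $O(m)$, a contradiction. ∎

The next lemma provides the constant.

**Lemma 3.3.** *Let $\nu_1,\nu_2\in V$ be orthonormal, and let $y$ be standard Gaussian in $\mathbb C^n$ and independent of $R$. Then*
$$\mathbb E\left|\det\begin{pmatrix}\langle\nu_1,\iota(y)\rangle&\langle\nu_1,\iota(iy)\rangle\\ \langle\nu_2,\iota(y)\rangle&\langle\nu_2,\iota(iy)\rangle\end{pmatrix}\right|\le\frac2{\kappa_m}.$$

*Proof.* Put $\nu=(\nu_1+i\nu_2)/\sqrt2$, $e=(b_1+ib_2)/\sqrt2$, $a_+=e^*\nu$ and $a_-=e^*\bar\nu$. Since $\iota(y)=(\bar ey+e\bar y)/\sqrt2$, for $\zeta\in\mathbb C$ we have
$$\langle\nu_1,\iota(\zeta y)\rangle+i\langle\nu_2,\iota(\zeta y)\rangle=\zeta\,a_+y^T+\bar\zeta\,\overline{a_-y^T}.$$
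Hence the determinant equals $|a_+y^T|^2-|a_-y^T|^2$.

Given $R$, this Hermitian form has eigenvalues $\lambda\ge0\ge-\mu$, and all its other eigenvalues vanish. Its trace and its trace norm satisfy
$$\lambda-\mu=\delta:=\|a_+\|^2-\|a_-\|^2,\qquad|\delta|\le\lambda+\mu\le\tau:=\|a_+\|^2+\|a_-\|^2.$$
The determinant is distributed as $2(\lambda E_1-\mu E_2)$, with independent standard exponential variables $E_1,E_2$. With $0/0=0$, its mean absolute value is
$$2\,\frac{\lambda^2+\mu^2}{\lambda+\mu}=\lambda+\mu+\frac{\delta^2}{\lambda+\mu}\le\tau+\frac{\delta^2}\tau,$$
because $t+\delta^2/t$ increases for $t\ge|\delta|$.

The matrix $H=\nu\nu^*$ is positive semidefinite with trace one. Moreover $\|a_+\|^2=e^*He$ and $\|a_-\|^2=\bar e^*H\bar e$, so $\tau$ and $\delta$ are linear in $H$. Thus $\mathbb E[\tau+\delta^2/\tau]$ is convex in $H$, and it suffices to bound it for $H=hh^*$ with $\|h\|=1$.

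Multiplying $h$ by a phase makes its real and imaginary parts orthogonal. By invariance of Haar measure we may then assume $h=(\sqrt c,\,i\sqrt{1-c},\,0,\dots,0)^T$ with $0\le c\le1$. If $u,v$ are the squared norms of the rows of $B$, then
$$\tau=cu+(1-c)v,\qquad\delta=2\sqrt{c(1-c)}\,\det B,\qquad\frac{\delta^2}\tau=\frac{4(\det B)^2}{u/(1-c)+v/c}.$$
We have $\mathbb E\tau=2/m$. The last fraction is concave in $c$, being a multiple of the harmonic mean of two affine functions. Its expectation is unchanged under $c\mapsto1-c$, as one sees by swapping the rows. So the expectation is largest at $c=1/2$, where it equals $2\,\mathbb E[(\det B)^2/\|B\|^2]$. ∎

Jump sets need not be rectifiable. The following lemma lets us disregard their irregular part.

**Lemma 3.4.** *Let $S\subset V$ be a purely $(N-2)$-unrectifiable Borel set of $\sigma$-finite $\mathcal H^{N-2}$-measure. Then $A(\mathbb S^2)\cap S=\emptyset$ for Lebesgue almost every affine map $A:\mathbb R^3\to V$.*

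*Proof.* We may assume that $S$ has finite measure. The sets of parameters for which the intersections below are nonempty are projections of Borel sets, hence Lebesgue measurable.

By Eilenberg's inequality (Mattila 1995, Theorem 7.7), $A^{-1}(S)$ has finite $\mathcal H^1$-measure for almost every $A$. Almost every 2-plane of $V$ misses $S$. By Fubini's theorem, for almost every $A$, almost every plane of $\mathbb R^3$ therefore misses $A^{-1}(S)$. So $A^{-1}(S)$ is purely 1-unrectifiable.

The same then holds for its image in $\mathbb R^4$ under the locally bi-Lipschitz map $t\mapsto(t,\|t\|^2)$. Almost every hyperplane misses this image, so almost every sphere $c+\rho\,\mathbb S^2$ misses $A^{-1}(S)$.

By Fubini's theorem again, there are fixed $c$ and $\rho>0$ with $A(c+\rho\,\mathbb S^2)\cap S=\emptyset$ for almost every $A$. The assertion follows because $A\mapsto A(c+\rho\,\cdot)$ is a linear automorphism of the space of affine maps. ∎

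**Lemma 3.5.** *The values of $\kappa_2,\kappa_3$ and the bound for $\kappa_m$ in Theorem 3.1 hold.*

*Proof.* For $m=2$ the block $B$ is orthogonal, so $\kappa_2=1$. For $m=3$ its singular values are $1$ and $|R_{33}|$, and the latter is uniform on $[0,1]$. Thus
$$\kappa_3^{-1}=\frac13+\int_0^1\frac{c^2}{1+c^2}\,dc=\frac43-\frac\pi4<\frac59.$$

For $m\ge4$, the matrix $B^TB$ has a matrix beta distribution (Muirhead 1982, Section 3.3). By the Cauchy–Binet formula, $\mathbb E(\det B)^2=2/(m(m-1))$. Let $\tilde{\mathbb E}$ refer to the probability law obtained by reweighting with $(\det B)^2$. Under this law the eigenvalues $x,y\in(0,1)$ of $B^TB$ have density proportional to
$$w=|x-y|\,(xy)^{1/2}\big((1-x)(1-y)\big)^{(m-5)/2}.$$
We integrate by parts in the manner of Aomoto (1987). With $t=x+y$ and $\mathbf v=(x(1-x),\,y(1-y))$, one computes $\operatorname{div}(w\mathbf v)=(4-\frac{m+2}2t)\,w$. The field $w\mathbf v/t$ has no flux through the boundary of the square, so
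$$0=\tilde{\mathbb E}\left[\frac3t-\frac{m+2}2+\frac{x^2+y^2}{t^2}\right].$$
The last term is at least $1/2$, which gives $\tilde{\mathbb E}[1/t]\le(m+1)/6$. Therefore
$$\kappa_m^{-1}\le\frac1m+\frac{m+1}{3m(m-1)}=\frac{4m-2}{3m(m-1)}.\qquad∎$$

*Proof of Theorem 3.1.* Assume $s(\ell)<\infty$. Then $C$ has $\sigma$-finite $\mathcal H^{N-2}$-measure. Split $D(\ell)=D_r\cup D_u$ as in item 5 of the Setup. Let $C_r$ be the cone over the rectifiable part $D_r$, and put $C_u=C\setminus C_r$. Since $\gamma(C_r)\le s(\ell)$, it suffices to prove
$$\gamma(C_r)\ge\kappa_m.\tag{3.1}$$

**Claim I:** *The set $C_u$ is purely $(N-2)$-unrectifiable. At $\gamma$-almost every $x\in C_r$, the vector $\Xi x$ is tangent to $C_r$ for all antisymmetric $\Xi$.*

The matrices of rank at most $m-2$ form an $\mathcal H^{N-2}$-null set. Suppose that the cone over $D_u$ meets an $(N-2)$-dimensional $C^1$ submanifold in positive measure. Radial projection has rank at least $N-3$ on this submanifold, so locally it embeds the slices of a suitable coordinate. By Fubini's theorem, some slice yields a rectifiable subset of $D_u$ of positive measure, which is impossible.

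For the second assertion it is enough to treat a basis of antisymmetric matrices. If $\Xi x$ were not tangent on a set of positive measure, then by the area formula the points $e^{\phi\Xi}x\in C$ would fill a set of positive $\mathcal H^{N-1}$-measure. This contradicts $\sigma$-finiteness and proves Claim I.

Now we construct the test surfaces. Let $z,w\in\mathbb C^n$ and $Z,G_0,\dots,G_3\in V$ be standard Gaussian, independent of each other and of $R$. On the hemisphere $\mathbb S^2_+$ of unit vectors $t=(\alpha,\beta)\in\mathbb R\times\mathbb C$ with $\alpha\ge0$, define
$$Y(t)=\iota(\alpha z+\beta w)+(I-b_1b_1^T-b_2b_2^T)Z,$$
$$Y_\varepsilon(t)=\sqrt{1-\varepsilon^2}\;Y(t)+\varepsilon G(t),\qquad G(t)=\frac{G_0+t_1G_1+t_2G_2+t_3G_3}{\sqrt2}.$$
For each $t$, both $Y(t)$ and $Y_\varepsilon(t)$ are standard Gaussian and independent of $R$. Let $\mathcal N_\varepsilon$ be the number of $t\in\mathbb S^2_+$ with $Y_\varepsilon(t)\in C_r$.

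**Claim II:** $\liminf_{\varepsilon\to0}\mathbb E\,\mathcal N_\varepsilon\ge1$.

The boundary loop of $Y$ is $e^{\phi\Theta}Y(0,1)$. As $C$ is closed, invariant and Lebesgue null, this loop almost surely has positive distance from $C$. For all sufficiently small $\varepsilon$ it is then homotopic in $V\setminus C$ to the boundary loop of $Y_\varepsilon$. By Lemma 3.2, the probability that $Y_\varepsilon(\mathbb S^2_+)$ meets $C$ tends to one.

For fixed $\varepsilon>0$, the map $Y_\varepsilon$ is the restriction of an affine map with absolutely continuous law. By Lemma 3.4 it almost surely misses $C_u$. This proves Claim II.

**Claim III:** $\mathbb E\,\mathcal N_\varepsilon\le\gamma(C_r)\,(\kappa_m^{-1}+O(\varepsilon))$.

Write $Y_\varepsilon=\tilde Y+\varepsilon G_0/\sqrt2$. Then $\mathcal N_\varepsilon$ counts the preimages of $\varepsilon G_0/\sqrt2$ under the map $(t,x)\mapsto x-\tilde Y(t)$ on $\mathbb S^2_+\times C_r$. Integrate first over $G_0$, using the area formula on each $C^1$ piece, and then over $\tilde Y$. This gives the Kac–Rice formula
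$$\mathbb E\,\mathcal N_\varepsilon=\frac1{2\pi}\int_{C_r}\int_{\mathbb S^2_+}\mathbb E\Big[\big|\det\big(\langle\nu_i,\partial_jY_\varepsilon(t)\rangle\big)_{i,j}\big|\ \Big|\ Y_\varepsilon(t)=x\Big]\,dt\,d\gamma(x).\tag{3.2}$$
Here $\nu_1,\nu_2$ are orthonormal normals of $C_r$ at $x$, and $\partial_1,\partial_2$ are orthonormal tangent vectors at $t$. The conditional law is the one given by Gaussian regression for fixed $R$.

At $t=(\cos\theta,e^{i\phi}\sin\theta)$, take the unit vectors in the directions of $\theta$ and $\phi$. Put $y=-\sin\theta\,z+e^{i\phi}\cos\theta\,w$. Then $y$ is standard Gaussian and independent of $(R,Y(t))$, and
$$\partial_1Y=\iota(y),\qquad\partial_2Y=\cos\theta\;\iota(iy)+\sin\theta\;\Theta Y(t).$$
Conditioning on $Y_\varepsilon(t)=x$ does not affect $R$, $y$ or $\partial_jG$. It turns $Y(t)$ into $\sqrt{1-\varepsilon^2}\,x+\varepsilon Z'$ with $Z'$ standard Gaussian. By Claim I, $\langle\nu_i,\Theta x\rangle=0$.

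Hence Lemma 3.3 bounds the integrand of (3.2) by $2\cos\theta/\kappa_m+O(\varepsilon)$, uniformly in $t$ and almost every $x$. Since $\int_{\mathbb S^2_+}\cos\theta\,dt=\pi$, Claim III follows.

Claims II and III give (3.1), and Lemma 3.5 gives the remaining assertions. ∎

## 4 Jump Sets of Optimal Lifts

With independent chi-squared variables and $\chi_0^2=0$, define
$$T=\frac{\chi^2_{m-2}}{\chi^2_5},\qquad K_m=m(m-1)\,\mathbb E\,\frac1{m+T}.$$

**Theorem 4.1 (Exact Size).** *Let $\ell_p$ be an optimal lift through $p\in M^*$.*

*(i) The map $\ell_p\circ\pi$ is continuous at every point of $M^*\setminus D(\ell_p)$.*

*(ii) If $p$ is flat, then $s(\ell_p)=m-1$.*

*(iii) If $p$ has rank $m$ and $\Omega=(pp^T)^{-1}$, then*
$$s(\ell_p)=\binom m2\,\mathbb E\,\frac{\operatorname{tr}\Omega_F}{\operatorname{tr}\Omega+\xi^T\Omega\,\xi}.\tag{4.1}$$
*Here $F$ is a uniformly distributed 2-plane in $\mathbb R^m$. Given $F$, the vector $\xi$ is a standard Gaussian vector in $(\Omega^{1/2}F)^\perp$ divided by an independent $\chi_5$ variable.*

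*(iv) We have $K_m\le s(\ell_p)\le m-1$. For $m\ge3$, equality holds on the left exactly for isotropic $p$, and on the right exactly for flat $p$.*

*Proof.* (i): Write a square matrix as $A=\sum_i\sigma_iu_iv_i^T$, with positively oriented orthonormal bases and $\sigma_1\ge\dots\ge\sigma_{m-1}\ge|\sigma_m|$. Let
$$\mathcal K=\{A\in\mathbb R^{m\times m}:\sigma_{m-1}+\sigma_m=0\}.$$
It is classical that $g\mapsto\operatorname{tr}(gA)$ has a unique maximizer in $SO(m)$ if and only if $A\notin\mathcal K$ (Dryden and Mardia 2016, Chapter 4). For $A\in\mathcal K$, the maximizer $\sum_i v_iu_i^T$ remains one when followed by any rotation of the plane $L=\operatorname{span}(v_{m-1},v_m)$.

Optimal positioning of $x\in M^*$ maximizes $\operatorname{tr}(gxp^T)$. If $xp^T\notin\mathcal K$, uniqueness and compactness make $r$ continuous at $x$. If $xp^T\in\mathcal K$, there are two maximizers with $\|g_1-g_2\|_{\rm op}=2$. As $p$ has trivial isotropy group, $g_j$ is the only maximizer for $x+\varepsilon g_j^{-1}p$, $\varepsilon>0$. Thus
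$$D(\ell_p)=\{x\in M^*:xp^T\in\mathcal K\},$$
which proves (i).

By a singular value decomposition we may now assume $p=(\Delta,0)$ with $\Delta$ nonnegative and diagonal. Only the first $m$ columns of $x$ matter. Therefore $s(\ell_p)$ is the $\gamma$-measure of $\{x:x\Delta\in\mathcal K\}$ in $\mathbb R^{m\times m}$. For $m=2$ this is a linear subspace of codimension two, and (ii)–(iv) all say $s(\ell_p)=1$. From now on let $m\ge3$.

(ii): Let the last entry of $\Delta$ be zero. Then $x\Delta\in\mathcal K$ means that the first $m-1$ columns of $x$ are dependent. The distance to this set is their least singular value. Shifting all eigenvalues in (2.2) with $(d,f)=(m-1,m)$ shows that this value exceeds $\varepsilon$ with probability $e^{-(m-1)\varepsilon^2/2}$. Now apply (2.1).

(iii): Up to a set of lower dimension, $\mathcal K$ is the submanifold where $\sigma_1>\dots>\sigma_{m-1}=-\sigma_m>0$. It has codimension two, with orthonormal normals
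$$\nu_1=\frac{u_{m-1}v_{m-1}^T+u_mv_m^T}{\sqrt2},\qquad\nu_2=\frac{u_{m-1}v_m^T-u_mv_{m-1}^T}{\sqrt2}.$$
Near it, the distance to $\mathcal K$ is $(\sigma_{m-1}+\sigma_m)/\sqrt2$. On it, $A^TA=\lambda I+W$, where $\lambda=\sigma_m^2$ and $W$ vanishes on $L$. We regard $W$ as a positive definite operator on $L^\perp$.

First we describe $\gamma$ on $\mathcal K$ by means of (2.1). For standard Gaussian $A$, the event $\det A<0$ has probability $1/2$ and is independent of $A^TA$. On this event the tube condition reads, to first order, $x_{m-1}-x_m\le2\sqrt{2\lambda}\,\varepsilon$. Integrate (2.2) with $d=f=m$ over this gap, and put $x_i=\lambda+y_i$ for $i\le m-2$. The limit in (2.1) is the measure
$$4c_{m,m}\,e^{-m\lambda/2}\prod_i y_i^2(y_i+\lambda)^{-1/2}e^{-y_i/2}\prod_{i<j}(y_i-y_j)\;dy\,d\lambda,$$
with Haar distributed eigenvectors. Equivalently, $L$ is uniform, $W$ is standard Wishart on $L^\perp$ with $m+3$ degrees of freedom, and there is the additional weight
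$$a_m\,e^{-m\lambda/2}\det(W+\lambda I)^{-1/2}\,d\lambda,\qquad a_m=4c_{m,m}/c_{m-2,m+3}.$$

Next we apply the map $A\mapsto x=A\Delta^{-1}$, noting that $\Omega=\Delta^{-2}$. Put $\Phi=(\Omega^{-1})_L$ and $\Lambda=\Omega_{L^\perp}$. The matrices $\nu_1\Delta$ and $\nu_2\Delta$ are orthogonal to each other, each of squared norm $\frac12\operatorname{tr}\Phi$. So the tangential Jacobian on $\mathcal K$ is
$$(\det\Delta)^{-m}\,\|\nu_1\Delta\wedge\nu_2\Delta\|=\tfrac12(\det\Omega)^{m/2}\operatorname{tr}\Phi.$$
Since $\|x\|^2=\lambda\operatorname{tr}\Omega+\operatorname{tr}(\Lambda W)$, we obtain
$$s(\ell_p)=\frac{a_m}2(\det\Omega)^{m/2}\;\mathbb E\left[\frac{\operatorname{tr}\Phi}{(\det\Lambda)^{(m+3)/2}}\int_0^\infty e^{-\lambda\operatorname{tr}\Omega/2}\det(W+\lambda I)^{-1/2}d\lambda\right],$$
where now $W$ has scale matrix $\Lambda^{-1}$.

Write the determinant as a Gaussian integral and use the Laplace transform of $W$. Given $L$, this yields
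$$\mathbb E\det(W+\lambda I)^{-1/2}=\int_{L^\perp}\frac{(2\pi)^{-(m-2)/2}\,e^{-\lambda\|u\|^2/2}}{(1+u^T\Lambda^{-1}u)^{(m+3)/2}}\,du=a_m'\,(\det\Lambda)^{1/2}\;\mathbb E\,e^{-\lambda\xi^T\Lambda\xi/2}.$$
Here $\xi\in L^\perp$ has density proportional to $(1+\|\xi\|^2)^{-(m+3)/2}$, so it is a standard Gaussian vector divided by $\chi_5$. Setting $\lambda=0$ and $\Lambda=I$ shows that $a_m'=c_{m-2,m+3}/c_{m-2,m+2}$. By (2.2),
$$a_ma_m'=4c_{m,m}/c_{m-2,m+2}=\tbinom m2.$$
Now integrate over $\lambda$, and use $\det\Lambda=\det\Omega\,\det\Phi$ and $\operatorname{tr}\Phi/\det\Phi=\operatorname{tr}\Phi^{-1}$. This gives
$$s(\ell_p)=\binom m2\,\mathbb E\left[(\det\Omega)^{-1}(\det\Phi)^{-m/2}\,\frac{\operatorname{tr}\Phi^{-1}}{\operatorname{tr}\Omega+\xi^T\Omega\,\xi}\right].$$
The factor $(\det\Omega)^{-1}(\det\Phi)^{-m/2}$ is the density of $L=\Omega^{1/2}F$ with respect to the uniform law (Chikuse 1990). If $f$ is an orthonormal frame of $F$, then $\Omega^{1/2}f(f^T\Omega f)^{-1/2}$ is one of $L$. In this frame $\Phi^{-1}=f^T\Omega f$, and (4.1) follows.

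(iv): Scale $\Omega$ to have trace one and put $a=\operatorname{tr}\Omega_F$, so that $\mathbb Ea=2/m$. Dropping the positive term $\xi^T\Omega\xi$ in (4.1) gives $s(\ell_p)<m-1$ for $p$ of rank $m$.

For the lower bound, $f^T\Omega^2f\ge(f^T\Omega f)^2$ implies
$$\operatorname{tr}\Omega_L=\operatorname{tr}\big[(f^T\Omega f)^{-1}f^T\Omega^2f\big]\ge a,$$
and hence $\operatorname{tr}\Lambda\le1-a$. The variable $T=\|\xi\|^2$ is independent of $F$ and of the direction of $\xi$. Applying Jensen's inequality first to this direction and then to $a$ gives
$$s(\ell_p)\ge\binom m2\,\mathbb E\,\frac a{1+T(1-a)/(m-2)}\ge\binom m2\,\mathbb E\,\frac2{m+T}=K_m.$$
The middle integrand is strictly convex in $a$. Equality therefore forces $\operatorname{tr}\Omega_F$ to be constant in $F$, that is, $\Omega=I/m$. In that case equality does hold. Finally $K_m<m-1$, which together with (ii) covers flat $p$. ∎

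**Example 4.2.** For $m=3$, the vector $\xi$ is one-dimensional with density $\frac8{3\pi}(1+\xi^2)^{-3}$. Partial fractions give
$$K_3=\frac{16}\pi\int_{-\infty}^\infty\frac{d\xi}{(3+\xi^2)(1+\xi^2)^3}=3-\frac2{\sqrt3}.$$
This is the size for registration to a regular tetrahedron, or to the vertices of a cube. Registration to a coplanar, noncollinear configuration has size $2$.

## 5 Near Minimality of Optimal Lifts

Let $s^*_{m,k}$ be the infimum of $s(\ell)$ over all lifts of $\Sigma_m^k$.

**Theorem 5.1 (Near Minimality).** *For all $k>m\ge2$,*
$$\kappa_m\le s^*_{m,k}\le K_m<1.042\,\kappa_m.$$
*Moreover, the ratio $s(\ell_p)/s^*_{m,k}$ is at most the following.*

| | isotropic $p$ | every $p\in M^*$ |
|---|---|---|
| $m=2$ | $1$ | $1$ |
| $m=3$ | $1.012$ | $1.096$ |
| all $m$ | $1.042$ | $\frac43-\frac2{3m}$ |

*Proof.* Except for the constant $1.042$, everything follows directly from Theorems 3.1 and 4.1 and Example 4.2.

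Using $1/x=\int_0^\infty e^{-tx}dt$ and then substituting $1+2t=e^{2h}$, we find
$$\begin{aligned}\frac{K_m}{m(m-1)}&=\mathbb E\,\frac{\chi_5^2}{m\chi_5^2+\chi^2_{m-2}}=5\int_0^\infty(1+2mt)^{-7/2}(1+2t)^{-(m-2)/2}\,dt\\&=5\int_0^\infty\big(\cosh h+(2m-1)\sinh h\big)^{-7/2}e^{-(m-1/2)h}\,dh.\end{aligned}$$
Put $I_j=\int_0^\infty(1+2u)^{-j/2}e^{-u}du$. Since $\cosh h\ge1$ and $\sinh h\ge h$, the last line is at most $5I_7/(m-\frac12)$. With Lemma 3.5, this gives $K_m/\kappa_m\le\frac{20}3I_7$.

Integration by parts yields $I_j=1-jI_{j+2}$, so $5I_7=1-I_1/3$. Finally, $I_1=\sqrt e\int_1^\infty e^{-x^2/2}dx=0.6556\ldots$, and hence
$$\frac{K_m}{\kappa_m}\le\frac43\Big(1-\frac{I_1}3\Big)=1.0419\ldots\qquad∎$$

**Remark 5.2.** In particular, $s^*_{m,k}$ grows linearly in $m$. Uniformly in $k$, it lies between $(3/4-o(1))\,m$ and $0.782\,m$. For $m\ge3$ we have not determined its exact value. We conjecture that $s^*_{m,k}=K_m$.

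## 6 Application to Random Shapes

**Shapes close to a jump.** The size of the jump set governs how often a small measurement error can cause a large change of the registering rotation.

**Corollary 6.1.** *Let $X$ be uniformly distributed on $M$, and let $d_Q$ be the shape distance. Every lift $\ell$ satisfies*
$$\liminf_{\varepsilon\to0}\ \frac{2\,\mathbb P\{d_Q(\pi(X),\pi(D(\ell)))\le\varepsilon\}}{(N-2)\,\varepsilon^2}\ \ge\ \kappa_m.$$
*For an optimal lift through $p\in M^*$, the limit exists and equals $s(\ell_p)$.*

*Proof.* By invariance, the distance in question is the spherical distance from $X$ to $D(\ell)$. For a great subsphere of codimension two, the corresponding probability is $1-\cos^{N-2}\varepsilon\sim(N-2)\varepsilon^2/2$. So the left side is the lower Minkowski content of $D(\ell)$, normalized like $s$.

This content is infinite if $s(\ell)=\infty$ (Mattila 1995, Chapter 5). Otherwise it is at least the size of any finite disjoint union of compact subsets of $D_r$, each lying in a $C^1$ submanifold of dimension $N-3$. Such unions exhaust $D_r$ in measure, so (3.1) gives the bound. For an optimal lift the closure of the jump set is semialgebraic, and its Minkowski content equals its size. ∎

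The corollary concerns the uniform distribution. A concentrated distribution may avoid the jump set entirely.

**Registration to a Fréchet mean.** If a random shape lies in $\pi(M^*)$ with positive probability, then all its Fréchet means lie in $\pi(M^*)$. This is the manifold stability theorem (Van et al. 2025, Theorem 3.1), which extends Huckemann (2012). Theorems 4.1 and 5.1 therefore apply to lifts through the pooled or individual means of any samples that each contain a regular shape. For three-dimensional landmarks, each of these lifts has a jump set of size between $1.845$ and $2$, while no lift at all has size below $1.825$.
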